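\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\nneg}{\mathbb{R}_+}
\newcommand{\vc}{\mathbf}
\newcommand{\eps}{\varepsilon}
\newcommand{\wn}[1]{\|#1\|_{\mathrm{w}}}
\newcommand{\Qr}{\overline{\mathbf{Q}}^{\,r}}

\begin{document}

\title{A Short Proof of the Fluid Limit of an Overloaded\\ PS-queue with Multistage Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Remerova and Zwart found the fluid limit of an overloaded Markovian processor-sharing queue whose customers pass through finitely many service stages in a fixed order and abandon at a common rate. We give a short, self-contained proof of their theorem for an arbitrary random initial state, the empty state included. A telescoping sum shows that the fluid dynamics contract a weighted $L_1$-norm of partial sums, and that the contraction tolerates small perturbations. This single estimate gives uniqueness of the fluid trajectories, convergence of the scaled queue to them, and their exponential convergence to the invariant point. No tightness argument and no earlier result on processor sharing is used.

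\vspace{2ex} \textit{Keywords:} processor-sharing, impatience, fluid limits, contraction, Lyapunov functions.

\vspace{2ex} \textit{MSC2020:} Primary 60K25, 60F17; Secondary 90B22.
\end{abstract}

\section{Introduction}

A job posted on a freelance website gathers applications one by one, until it has enough of them or its owner gives up. Remerova and Zwart~\cite{RZ} modelled this by a processor-sharing (PS) queue with Poisson arrivals, $I<\infty$ exponential stages of service and a common abandonment rate. Their main result, \cite[Theorem~4]{RZ}, says that in overload the scaled numbers of customers at the $I$ stages converge weakly to the unique solution of a system of differential equations. The limiting initial state may be random, and it may be zero. This paper gives a simpler proof of that theorem, existence and uniqueness of the solution included, under the same hypotheses. We refer throughout to the preprint~\cite{RZ}. Its journal version~\cite{FZ} also admits $I=\infty$, which is not treated here.

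The difficulty lies in the empty state. The share of the server that a stage receives is a discontinuous function of the state at the origin, so the classical argument of Kurtz~\cite{Kurtz}, which needs a Lipschitz drift, breaks down there. The proof in~\cite{RZ} first establishes tightness, with the help of an auxiliary $M/M/\infty$ queue, and then identifies the limit points. For the empty state it relies on two results from the measure-valued theory of Gromoll et al.~\cite{GRZ}: limit points stay away from zero at positive times, and a certain integral equation has only one solution starting from zero. To apply the second result, the differential equations are shown to be equivalent to a system of integral equations, by means of an identity for phase-type distributions. More recently, Loeser~\cite{Loeser} obtained fluid limits for multiclass PS-queues with reneging and general distributions, but only for non-zero initial states.

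We replace all of these steps by one deterministic estimate, Proposition~\ref{prop:comparison}, which bounds the distance between a fluid trajectory and any path that nearly solves the fluid equations. The estimate divides only by the mass of the fluid trajectory, so the other path may visit zero freely, and we can take it to be the scaled queue itself. Apart from calculus, we use three textbook facts: local existence and continuation of solutions to smooth differential equations, the strong law of large numbers for a Poisson process, and the Skorokhod representation theorem for random vectors. The estimate also shows that the convergence to the invariant point in \cite[Theorem~3]{RZ} is exponentially fast, and it provides a piecewise linear Lyapunov function for this model.

As for the origin of the ideas, comparing a Markov chain directly with its differential equation is the method of Kurtz~\cite{Kurtz}; for the pathwise form, see Ethier and Kurtz \cite[Chapter~11]{EK}. Our choice of distance follows the principle of Crandall and Tartar~\cite{CT} that maps preserving order and integral are non-expansive in~$L_1$. Monotonicity was exploited for PS fluid models in~\cite{GRZ}, and for related models of content sharing by Paganini and Ferragut~\cite{PF}. A weighted $L_1$-distance between cumulative counts serves as a Lyapunov function in Mitzenmacher's analysis of load balancing~\cite{Mitz}. The formula for the invariant point is from~\cite{RZ}. The contribution of this paper is the inequality of Lemma~\ref{lem:key} and its use at the empty state.

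Section~\ref{sec:model} describes the queue, Section~\ref{sec:fluid} treats the fluid model, and Section~\ref{sec:limit} states the fluid limit theorem. The estimate is proved in Section~\ref{sec:proof_comparison} and the limit theorem in Section~\ref{sec:proof_limit}.

\paragraph{Notation} The integer $I\geq 1$ and the rates $\lambda,\nu,\mu_1,\ldots,\mu_I>0$ are fixed, $\mu_{\max}:=\max_i\mu_i$ and $\nneg:=[0,\infty)$. Vectors are set in boldface. For $\vc{x}\in\real^I$, put $S_0(\vc{x}):=0$ and
\[
S_i(\vc{x}):=x_1+\cdots+x_i, \qquad
\|\vc{x}\|_1:=\sum_{i=1}^I|x_i|, \qquad
\wn{\vc{x}}:=\sum_{i=1}^I\frac{|S_i(\vc{x})|}{\mu_i}.
\]
Since the partial sums determine $\vc{x}$, the last expression is a norm. For non-zero $\vc{x}\in\nneg^I$, let $p_i(\vc{x}):=x_i/\|\vc{x}\|_1$, and let $p_i(\vc{0}):=0$. Thus, for every $\vc{x}\in\nneg^I$,
\begin{equation}\label{eq:p}
x_i=\|\vc{x}\|_1\,p_i(\vc{x}), \qquad p_i(\vc{x})\geq 0, \qquad \sum_{i=1}^I p_i(\vc{x})\leq 1.
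\end{equation}
Finally, $\mathbf{D}(\nneg,\nneg^I)$ is the space of right-continuous paths with left limits, with the Skorokhod $J_1$-topology.

\section{Stochastic model}\label{sec:model}

\paragraph{PS-queue with multistage service} Customers arrive in a Poisson stream of rate~$\lambda$ and share a unit-speed server equally. Each goes through stages $1,\ldots,I$ in this order, and stage~$i$ takes an exponential amount of work with mean $1/\mu_i$. A customer departs after stage~$I$ or at the end of an exponential patience time with mean $1/\nu$, whichever comes first. All these random elements are independent. Let $Q_i(t)$ count the customers at stage~$i$ at time~$t$, and put $\vc{Q}(t):=(Q_1,\ldots,Q_I)(t)$.

Stage~$i$ receives the fraction $p_i(\vc{Q}(t))$ of the server. There are $S_i(\vc{Q}(t))$ customers who have yet to complete stage~$i$, so $\wn{\vc{Q}(t)}$ is the mean workload given the state. This explains the weights in the norm.

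\paragraph{Dynamic equations} As in~\cite{RZ}, the Markov chain $\vc{Q}(\cdot)$ is represented by
\begin{equation}\label{eq:dyn1}
Q_i(t)=Q_i(0)+D^{\mathrm{s}}_{i-1}(t)-D^{\mathrm{s}}_i(t)-D^{\mathrm{a}}_i(t), \qquad 1\leq i\leq I.
\end{equation}
Here $D^{\mathrm{s}}_0(t):=\Pi^{\mathrm{s}}_0(\lambda t)$ counts arrivals, while service completions and abandonments at stage $i\geq1$ are counted by
\begin{equation}\label{eq:dyn2}
D^{\mathrm{s}}_i(t):=\Pi^{\mathrm{s}}_i\Bigl(\mu_i\int_0^t p_i(\vc{Q}(u))\,du\Bigr), \qquad
D^{\mathrm{a}}_i(t):=\Pi^{\mathrm{a}}_i\Bigl(\nu\int_0^t Q_i(u)\,du\Bigr).
\end{equation}
The $2I+1$ processes $\Pi^{\mathrm{s}}_i(\cdot)$, $\Pi^{\mathrm{a}}_i(\cdot)$ are unit-rate Poisson processes, independent of each other and of $\vc{Q}(0)$. The law of $\vc{Q}(\cdot)$ is determined by that of $\vc{Q}(0)$.

The following overload condition is in force from now on.

\begin{assumption}\label{ass:load}
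$\rho:=\lambda\sum_{i=1}^I 1/\mu_i>1$.
\end{assumption}

\section{Fluid model}\label{sec:fluid}

The drift of the queue at a state $\vc{x}\in\nneg^I$ is the vector $\vc{F}(\vc{x})$ with coordinates
\begin{align*}
F_1(\vc{x})&:=\lambda-\mu_1p_1(\vc{x})-\nu x_1,\\
F_i(\vc{x})&:=\mu_{i-1}p_{i-1}(\vc{x})-\mu_ip_i(\vc{x})-\nu x_i, \quad i\geq2.
\end{align*}
It is bounded on bounded sets, and its partial sums are
\begin{equation}\label{eq:SF}
S_i(\vc{F}(\vc{x}))=\lambda-\mu_ip_i(\vc{x})-\nu S_i(\vc{x}), \qquad 1\leq i\leq I.
\end{equation}
We use the notion of solution from~\cite{RZ}.

\begin{definition}
A \emph{fluid model solution (FMS)} is a continuous path $\vc{z}\colon\nneg\to\nneg^I$ that satisfies $\vc{z}'(t)=\vc{F}(\vc{z}(t))$ for all $t>0$ and $\inf_{t\geq\delta}\|\vc{z}(t)\|_1>0$ for all $\delta>0$.
\end{definition}

To measure how far a path $\vc{q}\in\mathbf{D}(\nneg,\nneg^I)$ is from solving this equation, define its \emph{residual}
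\[
\vc{m}(t):=\vc{q}(t)-\vc{q}(0)-\int_0^t\vc{F}(\vc{q}(u))\,du .
\]
An FMS has zero residual: integrate over $[\delta,t]$ and let $\delta\downarrow0$. Our main tool is the following estimate, whose proof in Section~\ref{sec:proof_comparison} uses none of the theorems below.

\begin{proposition}\label{prop:comparison}
Let $\vc{z}(\cdot)$ be an FMS, $T>0$ and $\eps\geq0$. If the residual of $\vc{q}\in\mathbf{D}(\nneg,\nneg^I)$ satisfies $\wn{\vc{m}(t)}\leq\eps$ on $[0,T]$, then, for $t\in[0,T]$,
\begin{equation}\label{eq:comparison}
\wn{\vc{q}(t)-\vc{z}(t)}\leq e^{-\nu t}\wn{\vc{q}(0)-\vc{z}(0)}+2\eps
+2\int_0^t\min\Bigl\{1,\frac{\mu_{\max}\,\eps}{\|\vc{z}(u)\|_1}\Bigr\}\,du .
\end{equation}
\end{proposition}

With $\eps=0$, this says that any two FMS's $\vc{y}(\cdot)$ and $\vc{z}(\cdot)$ satisfy
\begin{equation}\label{eq:contraction}
\wn{\vc{y}(t)-\vc{z}(t)}\leq e^{-\nu t}\,\wn{\vc{y}(0)-\vc{z}(0)}, \qquad t\geq0.
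\end{equation}

We also need a zero of $\vc{F}$, which we compute as in~\cite{RZ}. For $x\geq0$, let
\[
a_i(x):=\frac{\lambda}{\mu_i}\prod_{j=1}^i\frac{\mu_j}{\mu_j+\nu x}.
\]
The sum $\sum_i a_i(x)$ is continuous and decreases strictly from $\rho>1$ to $0$, so it equals~$1$ at a single point $x^\ast>0$. Put
\begin{equation}\label{eq:zstar}
z_i^\ast:=x^\ast a_i(x^\ast), \qquad 1\leq i\leq I.
\end{equation}
Then $p_i(\vc{z}^\ast)=a_i(x^\ast)$, and the identities $(\mu_1+\nu x)a_1(x)=\lambda$ and $(\mu_i+\nu x)a_i(x)=\mu_{i-1}a_{i-1}(x)$, $i\geq2$, give $\vc{F}(\vc{z}^\ast)=\vc{0}$.

\begin{theorem}\label{th:exist}
Under Assumption~\ref{ass:load}, exactly one FMS starts from each point of $\nneg^I$. The one that starts from $\vc{0}$ is $(1-e^{-\nu t})\,\vc{z}^\ast$.
\end{theorem}

\begin{proof}
Uniqueness is immediate from~\eqref{eq:contraction}. For $c>0$ we have $p_i(c\vc{z}^\ast)=p_i(\vc{z}^\ast)$, and hence $\vc{F}(c\vc{z}^\ast)=\nu(1-c)\vc{z}^\ast$. Taking $c=1-e^{-\nu t}$ shows that $(1-e^{-\nu t})\,\vc{z}^\ast$ is an FMS.

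Now let $\vc{z}(0)\neq\vc{0}$. Writing $S_I(\vc{x})$ in place of $\|\vc{x}\|_1$ extends $\vc{F}$ smoothly from $\nneg^I\setminus\{\vc{0}\}$ to the open half-space $H:=\{\vc{x}\colon S_I(\vc{x})>0\}$. Let $\vc{z}(\cdot)$ be the maximal solution of $\vc{z}'=\vc{F}(\vc{z})$ in $H$, defined on $[0,\tau)$. Its coordinates satisfy
\[
z_i'+\Bigl(\frac{\mu_i}{S_I(\vc{z})}+\nu\Bigr)z_i=
\begin{cases}
\lambda, & i=1,\\
\mu_{i-1}z_{i-1}/S_I(\vc{z}), & i\geq2,
\end{cases}
\]
so they are non-negative, by an integrating factor and induction on~$i$. Dividing~\eqref{eq:SF} by $\mu_i$ and summing over~$i$, we see that the workload $W(t):=\wn{\vc{z}(t)}$ obeys
\[
W'=\rho-1-\nu W.
\]
It therefore stays between the positive numbers $W(0)$ and $(\rho-1)/\nu$. So $\vc{z}(\cdot)$ stays in a compact subset of $\nneg^I\setminus\{\vc{0}\}\subset H$. Hence $\tau=\infty$ and $\vc{z}(\cdot)$ is an FMS.
\end{proof}

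The next statement contains Theorems~2 and~3 of~\cite{RZ} and adds a rate.

\begin{theorem}\label{th:stable}
Under Assumption~\ref{ass:load}, the point $\vc{z}^\ast$ in~\eqref{eq:zstar} is the only invariant (constant) FMS, and every FMS satisfies
\[
\wn{\vc{z}(t)-\vc{z}^\ast}\leq e^{-\nu t}\,\wn{\vc{z}(0)-\vc{z}^\ast}, \qquad t\geq0.
\]
\end{theorem}

\begin{proof}
Take $\vc{y}(\cdot)\equiv\vc{z}^\ast$ in~\eqref{eq:contraction}. The resulting bound forces a constant FMS to equal~$\vc{z}^\ast$.
\end{proof}

The FMS that starts from zero attains this bound, so the rate $\nu$ is the best possible.

\begin{remark}[A Lyapunov function]
Remark~1 of~\cite{RZ} asks for a Lyapunov function for PS with routing and impatience, and leaves the question open for multistage service when $I>2$. The function $L(\vc{x}):=\wn{\vc{x}-\vc{z}^\ast}$ vanishes only at $\vc{z}^\ast$ and tends to infinity with $\|\vc{x}\|_1$. It is piecewise linear rather than smooth. By Theorem~\ref{th:stable}, applied from an arbitrary starting time, its right derivative along any FMS is at most $-\nu L$. This covers tandem routing with a common impatience rate; we make no claim about general routing or stage-dependent impatience.
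\end{remark}

\section{Fluid limit theorem}\label{sec:limit}

For $r>0$, let $\vc{Q}^r(\cdot)$ be the queue of Section~\ref{sec:model} with impatience rate $\nu/r$ in place of~$\nu$, the other rates being unchanged. Its fluid scaled version is
\[
\Qr(t):=\vc{Q}^r(rt)/r, \qquad t\geq0.
\]

\begin{theorem}[Remerova and Zwart {\cite[Theorem~4]{RZ}}]\label{th:limit}
Let Assumption~\ref{ass:load} hold, and let $\Qr(0)$ converge weakly, as $r\to\infty$, to a random vector $\vc{z}(0)\in\nneg^I$. Then $\Qr(\cdot)$ converges weakly in $\mathbf{D}(\nneg,\nneg^I)$ to the unique FMS $\vc{z}(\cdot)$ that starts from $\vc{z}(0)$.
\end{theorem}

By~\eqref{eq:contraction}, an FMS depends continuously on its initial state, so $\vc{z}(\cdot)$ is a well-defined random path. In Section~\ref{sec:proof_limit} we check that the residual of $\Qr(\cdot)$ tends to zero and apply Proposition~\ref{prop:comparison}.

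\section{Proof of Proposition~\ref{prop:comparison}}\label{sec:proof_comparison}

The following inequality takes the place of Lipschitz continuity. Note that its right-hand side vanishes when each $\sigma_i$ is the sign of $d_i$.

\begin{lemma}\label{lem:key}
Let $\vc{q},\vc{z}\in\nneg^I$ and $d_i:=S_i(\vc{q}-\vc{z})$. For any $\sigma_1,\ldots,\sigma_I\in[-1,1]$,
\[
\|\vc{z}\|_1\sum_{i=1}^I\sigma_i\bigl(p_i(\vc{z})-p_i(\vc{q})\bigr)\leq\sum_{i=1}^I\bigl(|d_i|-\sigma_id_i\bigr).
\]
\end{lemma}

\begin{proof}
Since $\|\vc{z}\|_1=\|\vc{q}\|_1-d_I$, it follows from~\eqref{eq:p} that
\[
\|\vc{z}\|_1\bigl(p_i(\vc{z})-p_i(\vc{q})\bigr)=z_i-q_i+d_I\,p_i(\vc{q})=d_{i-1}+d_I\,p_i(\vc{q})-d_i .
\]
Multiply by $\sigma_i$ and sum over~$i$. As $d_0=0$, the terms $\sigma_id_{i-1}$ add up to at most $|d_1|+\cdots+|d_{I-1}|$. By~\eqref{eq:p}, the terms $\sigma_id_I\,p_i(\vc{q})$ add up to at most $|d_I|$.
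\end{proof}

Now let $\vc{q}(\cdot)$, $\vc{z}(\cdot)$ and $\vc{m}(\cdot)$ be as in the proposition. On $[0,T]$, define the functions
\[
d_i:=S_i(\vc{q}-\vc{z}), \qquad h_i:=d_i-S_i(\vc{m}), \qquad \sigma_i:=\operatorname{sgn}h_i, \qquad V:=\sum_{i=1}^I\frac{|h_i|}{\mu_i},
\]
where $\operatorname{sgn}0:=0$. Thus $V=\wn{\vc{q}-\vc{z}-\vc{m}}$. By the definition of the residual and~\eqref{eq:SF},
\[
h_i(t)=d_i(0)+\int_0^t\Bigl[\mu_i\bigl(p_i(\vc{z}(u))-p_i(\vc{q}(u))\bigr)-\nu d_i(u)\Bigr]\,du .
\]
Hence $h_i$ and $|h_i|$ are Lipschitz, and $|h_i|'=\sigma_ih_i'$ almost everywhere. (At a zero of $h_i$ in $(0,T)$, the function $|h_i|$ has a minimum, so its derivative is $0$ if it exists.) Therefore, almost everywhere,
\begin{equation}\label{eq:V}
V'=\sum_{i=1}^I\sigma_i\bigl(p_i(\vc{z})-p_i(\vc{q})\bigr)-\nu\sum_{i=1}^I\frac{\sigma_id_i}{\mu_i}.
\end{equation}

From $d_i=h_i+S_i(\vc{m})$ we get
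\[
\sigma_id_i\geq|h_i|-|S_i(\vc{m})|\geq|d_i|-2|S_i(\vc{m})| .
\]
So the second sum in~\eqref{eq:V} is at least $V-\eps$. By Lemma~\ref{lem:key}, for $t>0$ the first sum is at most
\[
\frac{2}{\|\vc{z}\|_1}\sum_{i=1}^I|S_i(\vc{m})|\leq\frac{2\mu_{\max}\,\eps}{\|\vc{z}\|_1},
\]
and by~\eqref{eq:p} it is also at most~$2$. Consequently, almost everywhere,
\[
V'+\nu V\leq\nu\eps+g, \qquad\text{where } g:=2\min\Bigl\{1,\frac{\mu_{\max}\,\eps}{\|\vc{z}\|_1}\Bigr\}.
\]
Multiplying by $e^{\nu t}$ and integrating gives
\[
V(t)\leq e^{-\nu t}V(0)+\eps+\int_0^tg(u)\,du .
\]
Since $V(0)=\wn{\vc{q}(0)-\vc{z}(0)}$ and $\wn{\vc{q}(t)-\vc{z}(t)}\leq V(t)+\eps$, this proves~\eqref{eq:comparison}. \qed

\section{Proof of Theorem~\ref{th:limit}}\label{sec:proof_limit}

It suffices to let $r\to\infty$ along an arbitrary sequence, which we now fix.

\paragraph{Coupling} By the Skorokhod representation theorem \cite[Theorem~6.7]{Bill}, weakly convergent random vectors and their limit have copies on one probability space that converge almost surely. The law of each queue is determined by the law of its initial state. So we may assume that $\Qr(0)\to\vc{z}(0)$ a.s., and that all the queues are built through \eqref{eq:dyn1}--\eqref{eq:dyn2} from the same Poisson processes, independent of the initial states.

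Fix an outcome for which $\Qr(0)\to\vc{z}(0)$ and each of these $2I+1$ processes $\Pi(\cdot)$ obeys the strong law $\Pi(u)/u\to1$. Almost every outcome is of this kind. For every $\delta>0$ there is then a $C<\infty$ with $|\Pi(u)-u|\leq C+\delta u$ for all $u\geq0$, and so
\begin{equation}\label{eq:lln}
\sup_{0\leq s\leq K}\bigl|\Pi(rs)/r-s\bigr|\to0 \qquad\text{for every } K<\infty.
\end{equation}

\paragraph{Vanishing residual} Fix $T>0$, and let $\vc{m}^r(\cdot)$ be the residual of $\Qr(\cdot)$. By \eqref{eq:dyn1}--\eqref{eq:dyn2} with $\nu/r$ in place of~$\nu$, each coordinate of $\vc{m}^r(t)$ is a signed sum of three terms of the form $\Pi(rs)/r-s$, where $s$ is one of
\[
\lambda t, \qquad \mu_i\int_0^tp_i(\Qr(u))\,du, \qquad \nu\int_0^t\overline{Q}^{\,r}_i(u)\,du .
\]
These numbers are bounded uniformly in $r$ and $t\leq T$, because $p_i\leq1$ and
\[
\sup_{u\leq T}\|\Qr(u)\|_1\leq\|\Qr(0)\|_1+\Pi_0^{\mathrm{s}}(r\lambda T)/r\to\|\vc{z}(0)\|_1+\lambda T .
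\]
Hence~\eqref{eq:lln} gives $\eps_r:=\sup_{t\leq T}\wn{\vc{m}^r(t)}\to0$.

\paragraph{Convergence} By Proposition~\ref{prop:comparison},
\[
\sup_{t\leq T}\wn{\Qr(t)-\vc{z}(t)}\leq\wn{\Qr(0)-\vc{z}(0)}+2\eps_r
+2\int_0^T\min\Bigl\{1,\frac{\mu_{\max}\,\eps_r}{\|\vc{z}(u)\|_1}\Bigr\}\,du .
\]
Since $\|\vc{z}(u)\|_1>0$ for $u>0$, the integral tends to zero by bounded convergence, whether or not $\vc{z}(0)=\vc{0}$. Thus, almost surely, $\Qr(\cdot)\to\vc{z}(\cdot)$ uniformly on compact intervals, and therefore in the $J_1$-topology. Weak convergence follows. \qed

\begin{thebibliography}{99}

\bibitem{Bill} P.~Billingsley. \emph{Convergence of Probability Measures}, 2nd edition. Wiley, New York, 1999.

\bibitem{CT} M.\,G.~Crandall and L.~Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proc. Amer. Math. Soc.}, 78:385--390, 1980.

\bibitem{EK} S.\,N.~Ethier and T.\,G.~Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, New York, 1986.

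\bibitem{FZ} M.~Frolkova and B.~Zwart. Fluid limit of a PS-queue with multistage service. \emph{Probab. Engrg. Inform. Sci.}, 33(1):1--27, 2019.

\bibitem{GRZ} H.\,C.~Gromoll, Ph.~Robert and B.~Zwart. Fluid limits for processor-sharing queues with impatience. \emph{Math. Oper. Res.}, 33:375--402, 2008.

\bibitem{Kurtz} T.\,G.~Kurtz. Solutions of ordinary differential equations as limits of pure jump Markov processes. \emph{J. Appl. Probab.}, 7:49--58, 1970.

\bibitem{Loeser} E.~Loeser. Fluid and diffusion approximation of a multiclass proportional processor sharing queue with reneging and general distributions. arXiv:2609.06616, 2026.

\bibitem{Mitz} M.~Mitzenmacher. The power of two choices in randomized load balancing. \emph{IEEE Trans. Parallel Distrib. Syst.}, 12:1094--1104, 2001.

\bibitem{PF} F.~Paganini and A.~Ferragut. Monotonicity and global stability in download dynamics of content-sharing networks. In \emph{Proc. 53rd IEEE Conference on Decision and Control}, 2014. doi:10.1109/CDC.2014.7040220.

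\bibitem{RZ} M.~Remerova and B.~Zwart. Fluid limit of a PS-queue with multistage service. arXiv:1604.05464, April 2016.

\end{thebibliography}

\end{document}
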